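\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand\Sp{\mathbb{S}}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\intr}{int}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The weakest condition on abnormal multipliers for generic
M-stationarity in nonsmooth optimization}
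\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a locally Lipschitz function subject to
$y\in\Phi(x)$, where $\Phi$ is any mapping between Euclidean spaces with a
closed graph. Local minimizers are always asymptotically stationary, but the
associated multipliers may diverge. We determine exactly which cones of
divergence directions can prevent Mordukhovich-stationarity on a set of
right-hand sides of positive Lebesgue measure. Call a closed cone convexly
scattered if each nontrivial closed subcone is met by a proper open convex cone
whose boundary meets this subcone only at the origin. For almost every $y$, each
local minimizer whose cone of divergence directions is convexly scattered is
Mordukhovich-stationary. It is enough that the cone of abnormal multipliers has
this property. Conversely, each closed cone which is not convexly scattered is
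the cone of abnormal multipliers of a program whose unique minimizer is not
Mordukhovich-stationary for a set of right-hand sides of positive measure. Under
the same condition, we obtain generic pre-image and intersection rules for
limiting normals which involve limits along feasible points only.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sequential optimality conditions divide the derivation of a multiplier rule into
two steps. The first one produces approximate multipliers and needs no
assumption. The second one passes to the limit and needs a constraint
qualification, since the approximate multipliers may be unbounded. This approach
comes from nonlinear programming, see e.g.\ \cite{AMRS16}. Mehlitz \cite{Meh20}
carried it over to constraints given by arbitrary set-valued mappings, and
further developments can be found in \cite{BM25,JKMW23,KM22}. It is shown in
\cite[Section~3.1]{Meh20} that a local minimizer is either
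Mordukhovich-stationary (M-stationary for short), or its normalized approximate
multipliers accumulate at nonzero abnormal multipliers. We ask when the
divergence of multipliers is an accident which a random perturbation removes,
and when it is a persistent obstruction.

To this end, we study the family of programs
\begin{equation}\label{eq:P}\tag{P$(y)$}
 \begin{split}
  f(x)&\,\to\,\min\\
  y&\,\in\,\Phi(x)
 \end{split}
\end{equation}
with right-hand side $y\in\R^m$. Our only standing assumptions are local
Lipschitz continuity of $f\colon\R^n\to\R$ and closedness of the graph of
$\Phi\colon\R^n\tto\R^m$. The feasible set is denoted by $M(y)$. The abnormal
multipliers at $x\in M(y)$ form the closed, in general nonconvex cone
$\ker D^*\Phi(x,y)$. If M-stationarity of local minimizers is to be inferred
from this cone for \emph{every} right-hand side, then nothing weaker than the
Mordukhovich criterion $\ker D^*\Phi(x,y)=\{0\}$ will do, see
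Remark~\ref{rem:every}. We solve the corresponding problem for \emph{almost
every} right-hand side.

Most generic multiplier rules rest on a theorem of Sard type, which shows that
there are no nonzero abnormal multipliers for almost every $y$. This applies to
sufficiently smooth programs \cite{SS01,SR79} and to semialgebraic or definable
ones \cite{BHP18,DIL16,Iof07}. No such theorem holds for \eqref{eq:P}. Even the
weaker conditions of metric subregularity and AM-regularity from \cite{Meh20}
can fail on a set of right-hand sides of positive measure, see
Example~\ref{ex:whitney}. We know of two earlier arguments which tolerate
abnormal multipliers. Clarke \cite{Cla76} observed that inequality-constrained
programs are calm for almost all right-hand sides, because their value functions
are monotone. The underlying differentiability theory \cite{BBL04,CC87} concerns
multipliers confined to one pointed convex cone. Rifford \cite{Rif23} used
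one-dimensional arguments related to the Denjoy--Young--Saks theorem
\cite{Saks37} to prove the minimizing Sard conjecture of sub-Riemannian geometry
when the so-called Goh-rank is at most one. There, the relevant abnormal
multipliers are confined to a line.

The general answer is given by a convex analogue of the topological notion of a
scattered set. We call a closed cone \emph{convexly scattered} if, from each of
its nontrivial closed subcones, a nonempty part can be cut off by a proper
convex cone, see Definition~\ref{def:scattered}. Our two main results are the
following.
\begin{itemize}
\item For almost every $y$, each local minimizer of \eqref{eq:P} is M-stationary
 provided the divergence directions of its approximate multipliers form a
 convexly scattered cone (Theorem~\ref{thm:generic}). This cone may depend on
 the point, and it is contained in $\ker D^*\Phi(x,y)$.
\item For each closed cone $\Lambda$ which is not convexly scattered, there is a
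 program with one variable and a linear objective function such that, for all
 $y$ in a set of positive measure, the unique minimizer is not M-stationary and
 its abnormal multipliers form exactly $\Lambda$
 (Theorems~\ref{thm:construction} and~\ref{thm:characterization}).
\end{itemize}
Thus, on the class of all programs \eqref{eq:P}, convex scatteredness is the
weakest condition on the cone of abnormal multipliers which yields generic
M-stationarity. For convex cones, and for all cones in the plane, it says that
the cone contains no half-plane. This description is wrong in general. In
$\R^3$, a union of three planar sectors which does not even contain a line is
already a persistent obstruction.

Both results are derived from statements about lower semicontinuous functions.
They show that a closed cone can be the singular subdifferential on a set of
positive measure where the limiting subdifferential is empty if and only if it
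is not convexly scattered. The positive result combines a density argument with
the differentiability of monotone functions from \cite{CC87}. The construction
uses pyramids which are familiar from the theory of differential inclusions
\cite{Cel93}, and it iterates them in the spirit of convex integration
\cite{Gro86}. In contrast to that theory, we have to control all limiting
subgradients and not just the gradients. For Lipschitz functions whose limiting
subdifferential is nonconvex on a large set, we refer to \cite{BBW96}.

We proceed as follows. Section~\ref{sec:prelim} collects notation and known
facts. In Section~\ref{sec:generic}, we introduce convexly scattered cones and
prove the generic multiplier rule. Section~\ref{sec:necessity} shows that the
condition cannot be weakened. Geometric constraints and the calculus of limiting
normals are discussed in Section~\ref{sec:applications}, and
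Section~\ref{sec:conclusions} contains final remarks.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We use the Euclidean norm, and $\N=\{1,2,\dots\}$. The closed ball with center
$x$ and radius $r$ is $\B_r(x)$, the closed unit ball is $\B$, and $\Sp$ is the
unit sphere of $\R^m$. We write $|A|$ for the Lebesgue measure of
$A\subset\R^m$. A cone is a nonempty set which is invariant under multiplication
by positive scalars. A half-plane is a set $\R a+\R_+b$ with linearly
independent $a,b\in\R^m$. For a closed cone $\Lambda\subset\R^m$, the sets
\[
 \Sigma_j(\Lambda):=
 \{\lambda\in\R^m\mid\norm{\lambda}\geq j,\
 \dist(\lambda/\norm{\lambda},\Lambda)\leq 1/j\},\qquad j\in\N,
\]
are closed and decrease with $j$.

\subsection{Variational analysis}

We follow \cite{RW98}. The limiting normal cone to a closed set $A$ is denoted
by $\mathcal N_A$. It is robust, i.e., its graph is closed. The coderivative of
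$\Phi$ and its range are
\[
 D^*\Phi(x,y)(\lambda):=\{x^*\mid(x^*,-\lambda)\in\mathcal N_{\gph\Phi}(x,y)\},
 \qquad
 \mathcal M(x,y):=\bigcup_{\lambda\in\R^m}D^*\Phi(x,y)(\lambda).
\]
Both sets are empty if $(x,y)\notin\gph\Phi$. We put
$\ker D^*\Phi(x,y):=\{\lambda\mid 0\in D^*\Phi(x,y)(\lambda)\}$.

Let $v\colon\R^m\to\R\cup\{\infty\}$ be lower semicontinuous and finite at $y$.
Its regular, limiting, and singular subdifferentials are
$\widehat\partial v(y)$, $\partial v(y)$, and $\partial^\infty v(y)$. The last
two consist of the limits of $\xi_k$ and of $t_k\xi_k$, respectively, where
$\xi_k\in\widehat\partial v(y_k)$, $y_k\to y$, $v(y_k)\to v(y)$, and
$t_k\searrow0$. By \cite[Theorem~8.9]{RW98}, the cone
$\mathcal N_{\epi v}(y,v(y))$ is generated by $\partial v(y)\times\{-1\}$ and
$\partial^\infty v(y)\times\{0\}$. Hence, its projection onto $\R^m$ is
\[
 \Gamma_v(y):=\partial^\infty v(y)\cup\{t\xi\mid t>0,\ \xi\in\partial v(y)\}.
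\]
We call $v$ \emph{calm from below} at $y$ if there is $L>0$ with
$v(y')\geq v(y)-L\norm{y'-y}$ for all $y'$ near $y$. Besides the sum rule with
Lipschitz summands and the chain rule for Lipschitz functions
\cite[Exercise~10.10, Theorem~10.49]{RW98}, we need three known facts.

\begin{lemma}\label{lem:facts}\leavevmode
\begin{enumerate}
\item[(a)] Let $\nu\in\Sp$ and $r>0$. If a lower semicontinuous function $v$
 attains a finite minimum over $\B_r(z+r\nu)$ at $z$, then
 $(\alpha\nu,\alpha-1)\in\mathcal N_{\epi v}(z,v(z))$ for some
 $\alpha\in[0,1]$.
\item[(b)] Let $D\subset\R^m$ be a convex cone with nonempty interior. If
 $\omega\colon\R^m\to\R$ satisfies $\omega(y+w)\geq\omega(y)$ for all
 $y\in\R^m$ and $w\in D$, then $\omega$ is Fr\'echet differentiable almost
 everywhere.
\item[(c)] Let continuous functions $v_i\colon\R^m\to\R$ converge uniformly to
 $v$. Let $U\subset\R^m$ be open and $\Sigma\subset\R^m$ be closed. If
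 $\widehat\partial v_i(y)\subset\Sigma$ for all $i$ and all $y\in U$, then
 $\partial v(y)\subset\Sigma$ for all $y\in U$.
\end{enumerate}
\end{lemma}

Assertion (a) follows from \cite[Theorem~8.15]{RW98}, where $\alpha=1$ covers
the case that the qualification condition of that theorem fails. Assertion (b)
can be found in \cite{CC87}, and (c) follows from \cite[Corollary~8.47]{RW98}.

\section{Asymptotic multipliers and generic M-stationarity}\label{sec:generic}

\subsection{The asymptotic multiplier cone}

Fix $(\bar x,\bar y)\in\gph\Phi$. The point $\bar x$ is \emph{M-stationary} for
P$(\bar y)$ if $0\in\partial f(\bar x)+\mathcal M(\bar x,\bar y)$. An
\emph{AM-sequence} at $(\bar x,\bar y)$ is a sequence
$\{(x_k,y_k,\varepsilon_k,\lambda_k)\}_{k\in\N}$ with
\[
 (x_k,y_k,\varepsilon_k)\to(\bar x,\bar y,0),\qquad
 \varepsilon_k\in\partial f(x_k)+D^*\Phi(x_k,y_k)(\lambda_k).
\]
Each local minimizer admits an AM-sequence by \cite[Theorem~3.2]{Meh20}. We
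record the directions in which the multipliers of such sequences diverge.

\begin{definition}
The \emph{asymptotic multiplier cone} $\Lambda^\infty(\bar x,\bar y)$ is the
smallest closed cone which contains all accumulation points of
$\lambda_k/\norm{\lambda_k}$ along all AM-sequences at $(\bar x,\bar y)$ with
$\norm{\lambda_k}\to\infty$.
\end{definition}

\begin{lemma}\label{lem:asymptotic}
We have $\Lambda^\infty(\bar x,\bar y)\subset\ker D^*\Phi(\bar x,\bar y)$. If
$\bar x$ is not M-stationary for \textup{P}$(\bar y)$, then, for each $j\in\N$,
there is $\delta>0$ such that
\begin{equation}\label{eq:trap}
 \bigl(\partial f(x)+D^*\Phi(x,y)(\lambda)\bigr)\cap\delta\B\neq\varnothing
 \quad\Longrightarrow\quad
 \lambda\in\Sigma_j(\Lambda^\infty(\bar x,\bar y))
\end{equation}
holds for all $x\in\B_\delta(\bar x)$ and $y\in\B_\delta(\bar y)$.
\end{lemma}
\begin{proof}
We argue as in \cite[Lemma~3.4]{Meh20}. The mapping $\partial f$ is locally
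bounded. Dividing the inclusion in the definition of an AM-sequence by
$\norm{\lambda_k}\to\infty$ and using robustness, we obtain the first claim. If
the second claim fails for some $j$, there is an AM-sequence with
$\lambda_k\notin\Sigma_j(\Lambda^\infty(\bar x,\bar y))$ for all $k$. A bounded
subsequence of $\{\lambda_k\}$ would yield M-stationarity by robustness. Hence
$\norm{\lambda_k}\to\infty$, and this contradicts the definition of
$\Lambda^\infty(\bar x,\bar y)$.
\end{proof}

\subsection{Convexly scattered cones}

\begin{definition}\label{def:scattered}
Let $G\subset\R^m$ be a closed cone. An open convex cone $P\neq\R^m$ is
\emph{isolating} for $G$ if
\[
 P\cap G\neq\varnothing\qquad\text{and}\qquad(\bd P)\cap G=\{0\}.
\]
We call $G$ \emph{convexly perfect} if $G\neq\{0\}$ and there is no isolating
cone for $G$. A closed cone is \emph{convexly scattered} if it contains no
convexly perfect cone.
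\end{definition}

Note that an open cone $P\neq\R^m$ does not contain the origin. Closed subcones
of a convexly scattered cone are convexly scattered, and both notions are
invariant under invertible linear maps. They also behave well under limits.

\begin{lemma}\label{lem:compact}
Let $\Lambda$ be a closed cone, and let $G_j$, $j\in\N$, be convexly perfect
cones with $\max_{u\in G_j\cap\Sp}\dist(u,\Lambda)\to0$. Then $\Lambda$ is not
convexly scattered. In particular, the set of all $(x,y)\in\gph\Phi$ where
$\ker D^*\Phi(x,y)$ is convexly scattered is relatively open in $\gph\Phi$.
\end{lemma}
\begin{proof}
Along a subsequence, $G_j\cap\Sp$ converges in the Hausdorff metric to a
nonempty compact set $S\subset\Lambda\cap\Sp$. Let $P\neq\R^m$ be an open convex
cone which meets $S$. For large $j$ in this subsequence, $P$ meets $G_j$, so
$\bd P$ meets $G_j\cap\Sp$. Therefore $\bd P$ meets $S$, and $\R_+S$ is convexly
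perfect. The last claim now follows from robustness.
\end{proof}

The next lemma decides convex scatteredness in several situations.

\begin{lemma}\label{lem:tests}
Let $\Lambda\subset\R^m$ be a closed cone.
\begin{enumerate}
\item[(a)] If some linear hyperplane meets $\Lambda$ only at the origin, then
 $\Lambda$ is convexly scattered. This is always the case for $m=1$.
\item[(b)] If $\Lambda\cap\Sp$ contains a compact connected set $S$ with
 $0\in\conv S$, then $\Lambda$ is not convexly scattered.
\item[(c)] If $\Lambda$ is convex or $m=2$, then $\Lambda$ is convexly scattered
 if and only if it contains no half-plane.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each nontrivial closed subcone, one of the two open half-spaces is
isolating.

(b) An isolating cone for $\R_+S$ would contain $S$ by connectedness, and hence
the origin.

(c) By (b), a convexly scattered cone contains no half-plane. Conversely, assume
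that $\Lambda$ contains no half-plane. If $\Lambda$ is convex, then it is
pointed or a line, and (a) applies. If $m=2$, then the component of any
$g\in\Lambda\cap\Sp$ is a point or a closed arc of length less than $\pi$. There
are points of $\Sp\setminus\Lambda$ arbitrarily close to it on both sides. They
bound an open convex sector which is isolating for each closed subcone of
$\Lambda$ containing $g$.
\end{proof}

\begin{example}
The union of the planar sectors with polar angles in $[0,\pi/3]$,
$[2\pi/3,\pi]$, and $[4\pi/3,5\pi/3]$ is convexly scattered by (c), although it
has a nonzero point on every line through the origin.

In $\R^3$, let $e_1,e_2,e_3$ be the unit vectors, put $e_0:=-e_1-e_2-e_3$, and
consider
\[
 \Lambda:=\bigcup_{i=1}^3(\R_+e_0+\R_+e_i).
\]
Any three of the vectors $e_0,\dots,e_3$ are linearly independent, so
$\Lambda\cap(-\Lambda)=\{0\}$. Nevertheless, $\Lambda$ is not convexly
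scattered, by (b).
\end{example}

\begin{remark}\label{rem:finite}
There is a finite test if $\Lambda\cap\Sp$ has finitely many components, e.g.,
if $\Lambda$ is a finite union of closed convex cones. Call a nonempty union $Y$
of components \emph{removable} if $0\notin\conv Y$ and
$(\R_+\conv Y)\cap\Lambda\cap\Sp=Y$. In this case, the cone generated by a small
open convex neighborhood of $\conv Y$ is isolating for each closed subcone of
$\Lambda$ which meets $Y$. So no convexly perfect subcone meets $Y$, and we may
delete the rays through $Y$. Conversely, if $P$ is isolating for $\Lambda$, then
$P\cap\Lambda\cap\Sp$ is removable. Thus, $\Lambda$ is convexly scattered if and
only if successive deletions, in any order, end with $\{0\}$.
\end{remark}

\subsection{The generic multiplier rule}

The core of our analysis is the following theorem on lower semicontinuous
functions. Its proof singles out those normals to sublevel sets which can be
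seen on balls almost filled by the exceptional set. An isolating cone for these
normals would force the function to be monotone, and hence calm, on a part of
that set.

\begin{theorem}\label{thm:function}
Let $v\colon\R^m\to\R\cup\{\infty\}$ be lower semicontinuous. Let $E$ be the set
of all $y$ such that $v(y)<\infty$, $0\notin\partial v(y)$, and $v$ is not calm
from below at $y$. Then $\Gamma_v(y)$ contains a convexly perfect cone for
almost every $y\in E$.
\end{theorem}
\begin{proof}
The set $E$ is Borel. Indeed, the set of all $(y,t)\in\epi v$ with
$(0,-1)\in\mathcal N_{\epi v}(y,t)$ is closed. For each $L\in\N$, so is the set
of all $y$ which satisfy $v(y)\leq v(y')+L\norm{y'-y}$ whenever
$\norm{y'-y}<1/L$.

Fix a bounded measurable set $F_1\subset E$ and $\varepsilon>0$. By Lebesgue's
density theorem and Egorov's theorem, there are measurable sets
$F_1\supset F_2\supset\cdots$ with
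$|F_j\setminus F_{j+1}|\leq2^{-j}\varepsilon$ and
\begin{equation}\label{eq:density}
 r^{-m}|\B_r(y)\setminus F_j|\to0\quad\text{as }r\searrow0,
 \text{ uniformly in }y\in F_{j+1}.
\end{equation}
Since $F_1$ and $\varepsilon$ are arbitrary, it is enough to prove the assertion
at a fixed point $\bar y\in\bigcap_jF_j$. Lower semicontinuity and
$0\notin\partial v(\bar y)$ yield the following observation.
\begin{itemize}
\item[$(*)$] If $z_k\to\bar y$ and $\limsup_kv(z_k)\leq v(\bar y)$, then
 $v(z_k)\to v(\bar y)$, and $z_k$ is not a local minimizer of $v$ for large $k$.
\end{itemize}

\emph{Step 1: the candidate cone.}
A \emph{contact} is a triple $(z,\nu,r)\in\R^m\times\Sp\times(0,\infty)$ such
that $v$ attains a finite minimum over $\B_r(z+r\nu)$ at $z$. Let $S_j$ be the
set of all limits of $\nu_k$ along sequences of contacts $(z_k,\nu_k,r_k)$ with
\begin{equation}\label{eq:contacts}
 z_k\to\bar y,\qquad v(z_k)\to v(\bar y),\qquad r_k\to0,\qquad
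 r_k^{-m}|\B_{r_k}(z_k)\setminus F_j|\to0.
\end{equation}
The sets $S_j$ decrease with $j$, and they are compact by a diagonal argument.
To see that they are nonempty, let $z_k$ minimize $v$ over $\B_{1/k}(\bar y)$.
By $(*)$, $z_k$ lies on the boundary of this ball for large $k$. Hence
$(z_k,k(\bar y-z_k),1/k)$ is a contact, and \eqref{eq:contacts} follows from
$(*)$ and \eqref{eq:density}. Therefore $S:=\bigcap_jS_j$ is nonempty and
compact.

For $\nu\in S$, Lemma~\ref{lem:facts}(a) and robustness give $\alpha\in[0,1]$
with $(\alpha\nu,\alpha-1)\in\mathcal N_{\epi v}(\bar y,v(\bar y))$. We have
$\alpha>0$ because $0\notin\partial v(\bar y)$. So $G:=\R_+S$ is contained in
$\Gamma_v(\bar y)$. We claim that $G$ is convexly perfect. Suppose to the
contrary that $P$ is isolating for $G$.

\emph{Step 2: a rounded dual cone.}
The set $S':=S\cap P=S\cap\cl P$ is nonempty and compact. Fix $\nu\in S'$ and
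put
\[
 K:=\{a\in\R^m\mid\nu^\top a=1,\ p^\top a\geq0\text{ for all }p\in P\}.
\]
Since $P\neq\R^m$ is open and convex, $K$ is a nonempty compact convex base of
the dual cone of $P$, and $p^\top a>0$ for all $p\in P$ and $a\in K$. Choose
$\rho\in(0,1/2]$ such that $g^\top a>\rho$ for all $g\in S'$ and $a\in K$.
Define
\[
 D:=\R_+(K+\rho\B),\qquad
 Z:=\Bigl\{u\in\Sp\Bigm|\min_{a\in K}u^\top a=\rho\Bigr\}.
\]
On $K+\rho\B$, we have $1/2\leq\nu^\top w\leq3/2$. Thus, $D$ is a closed convex
cone with nonempty interior, and there is $R\geq1$ with
$\norm{w}\leq R\,\nu^\top w$ for all $w\in D$.

The compact set $Z$ lies in $\cl P$ by the bipolar theorem, and it misses $S'$
by the choice of $\rho$. So $Z\cap S=\varnothing$. By compactness, we can fix
$j\in\N$ with
\begin{equation}\label{eq:disjoint}
 Z\cap S_j=\varnothing.
\end{equation}
Each nonzero $w\in\bd D$ has a representation
\begin{equation}\label{eq:boundary}
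 w=t(a-\rho u),\qquad t>0,\quad a\in K,\quad u\in Z.
\end{equation}
Indeed, write $w=t(a+\rho b)$ with $t>0$, $a\in K$, $b\in\B$, and choose
$u\in\Sp$ with $u^\top w=0\leq u^\top w'$ for all $w'\in D$. Then
\[
 0=u^\top a+\rho\,u^\top b\geq\min_{a'\in K}u^\top a'-\rho\geq0.
\]
Equality throughout gives $b=-u$ and $u\in Z$.

\emph{Step 3: minimization over truncated cones.}
Put $h:=R^{-2}$ and
\[
 D_h:=\{w\in D\mid\nu^\top w\leq h\},\qquad
 T:=\{w\in D_h\mid\nu^\top w\geq h/3\}.
\]
Both sets are compact. For $w\in T$, we have
$\norm{w}^2\leq\nu^\top w<2\nu^\top w$, so $T\subset\intr\B_1(\nu)$. Choose
$\delta\in(0,h/3)$ with $T+2\delta\B\subset\B_1(\nu)$. Since $\nu\in S_{j+1}$,
there are contacts $(z_k,\nu_k,r_k)$ with $\norm{\nu_k-\nu}\leq\delta$ which
satisfy \eqref{eq:contacts} with $F_{j+1}$ in place of $F_j$. Consider the
nonempty open sets
\[
 U:=\{w\in\intr D\mid\norm{w}<\delta\},\qquad
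 U_k:=z_k-r_kU\subset\B_{r_k}(z_k).
\]
For $y\in U_k$, we have
\[
 y+r_kT\subset\B_{r_k}(z_k+r_k\nu_k),\qquad z_k\in y+r_k(D_h\setminus T).
\]
The first inclusion gives $v\geq v(z_k)$ on $y+r_kT$. Consequently, the minimum
of $v$ over $y+r_kD_h$ is at most $v(z_k)$, and it is attained in
$y+r_k(D_h\setminus T)$.

Let $H_k$ be the set of all $y\in U_k$ for which this minimum is attained at the
vertex $y$. We show that $H_k\cap E$ is a null set. Let $\beta_k$ be the minimum
of $v$ over $\B_{r_k}(z_k)$, and define
\[
 \omega_k(y'):=\sup\bigl(\{\beta_k\}\cup\{v(y)\mid y\in H_k,\ y'-y\in D\}\bigr),
 \qquad y'\in\R^m.
\]
This function takes values in $[\beta_k,v(z_k)]$ and is monotone with respect to
$D$. If $y\in H_k$ and $y'\in U_k$ satisfy $y'-y\in D$, then $y'-y\in r_kD_h$
because $2\delta<h$, and so $v(y)\leq v(y')$. Thus $\omega_k\leq v$ on $U_k$,
with equality on $H_k$. It follows that $v$ is calm from below at each point of
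$H_k$ where $\omega_k$ is differentiable. By Lemma~\ref{lem:facts}(b),
$H_k\cap E$ is a null set.

\emph{Step 4: a new sequence of contacts.}
Since $|U_k|=r_k^m|U|$, the set $U_k\cap F_{j+1}$ has positive measure for large
$k$. Pick $y_k\in(U_k\cap F_{j+1})\setminus H_k$. By Step~3, $v$ attains its
minimum over $y_k+r_kD_h$ at a point $z_k'=y_k+w_k$ with
\[
 w_k\in D\setminus\{0\},\qquad\nu^\top w_k<r_kh/3,\qquad v(z_k')\leq v(z_k).
\]
We have $z_k'\to\bar y$. Observation $(*)$ shows that $v(z_k')\to v(\bar y)$ and
that $w_k\in\bd D$ for large $k$. Write $w_k=t_k(a_k-\rho u_k)$ as in
\eqref{eq:boundary}. From $t_k/2\leq\nu^\top w_k$, we obtain $3t_k/2<r_kh$.
Hence the ball $\B_{\rho t_k}(t_ka_k)$ lies in $r_kD_h$, and
$(z_k',u_k,\rho t_k)$ is a contact. Moreover, $t_k\to0$ and
\[
 \B_{\rho t_k}(z_k')\subset\B_{2Rt_k}(y_k).
\]
Since $y_k\in F_{j+1}$, relation \eqref{eq:density} shows that these contacts
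satisfy \eqref{eq:contacts} with the set $F_j$. Thus, each accumulation point of
$\{u_k\}$ belongs to $Z\cap S_j$. This contradicts \eqref{eq:disjoint}.
\end{proof}

We now apply Theorem~\ref{thm:function} to countably many localized value
functions. A small penalty term takes care of minimizers which are not strict.

\begin{theorem}\label{thm:generic}
There is a null set $N\subset\R^m$ with the following property. If
$\bar y\notin N$ and $\bar x$ is a local minimizer of \textup{P}$(\bar y)$ such
that $\Lambda^\infty(\bar x,\bar y)$ is convexly scattered, then $\bar x$ is
M-stationary. The assumption on $\Lambda^\infty(\bar x,\bar y)$ holds whenever
$\ker D^*\Phi(\bar x,\bar y)$ is convexly scattered.
\end{theorem}
\begin{proof}
For $c\in\mathbb Q^n$ and rational $r>0$, set
\[
 v_{c,r}(y):=\inf\{f(x)+r\dist(x,\B_r(c))\mid x\in M(y)\cap\B_{2r}(c)\}.
\]
By compactness, $v_{c,r}$ is lower semicontinuous, and the infimum is attained
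whenever it is finite. Let $N$ be the union of the null sets which
Theorem~\ref{thm:function} provides for these countably many functions.

Let $\bar y\notin N$, and let $\bar x$ be a local minimizer of P$(\bar y)$ which
is not M-stationary. Put $\Lambda:=\Lambda^\infty(\bar x,\bar y)$. Fix $j\in\N$
and take $\delta$ from Lemma~\ref{lem:asymptotic}. Choose a rational
$r\in(0,\delta/3)$ such that $\bar x$ minimizes $f$ over
$M(\bar y)\cap\B_{3r}(\bar x)$, and choose $c\in\mathbb Q^n$ with
$\norm{c-\bar x}<r$. For $v:=v_{c,r}$, we have $v(\bar y)=f(\bar x)$, and all
points where this infimum is attained lie in $\B_r(c)$.

The function $v$ is not calm from below at $\bar y$. Otherwise,
$(\bar x,\bar y)$ would be a local minimizer of
$(x,y)\mapsto f(x)+L\norm{y-\bar y}$ over $\gph\Phi$ for some $L>0$, and the sum
rule would yield M-stationarity.

Next, let $y_k\to\bar y$, $v(y_k)\to v(\bar y)$, and
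$\xi_k\in\widehat\partial v(y_k)$. Let the infimum $v(y_k)$ be attained at
$x_k$. Each accumulation point of $\{x_k\}$ attains the infimum $v(\bar y)$, so
$x_k\in\intr\B_{2r}(c)$ for large $k$. For these $k$, the vector $(0,\xi_k)$ is
a regular subgradient at $(x_k,y_k)$ of the sum of $f+r\dist(\cdot,\B_r(c))$ and
the indicator function of $\gph\Phi$. The sum rule gives
\[
 0\in\partial f(x_k)+r\B+D^*\Phi(x_k,y_k)(-\xi_k).
\]
By \eqref{eq:trap}, $-\xi_k\in\Sigma_j(\Lambda)$ for large $k$. We conclude that
$0\notin\partial v(\bar y)$, and that each unit vector in $-\Gamma_v(\bar y)$
has distance at most $1/j$ from $\Lambda$.

Since $\bar y\notin N$, the cone $-\Gamma_v(\bar y)$ contains a convexly perfect
cone $G_j$. As $j$ was arbitrary, Lemma~\ref{lem:compact} shows that $\Lambda$
is not convexly scattered. The last assertion follows from
Lemma~\ref{lem:asymptotic}.
\end{proof}

Recall from \cite{Meh20} that AM-regularity at $(\bar x,\bar y)$ means outer
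semicontinuity of $\mathcal M$ at this point. The next example shows that
Theorem~\ref{thm:generic} is not explained by generic validity of AM-regularity
or of metric subregularity.

\begin{example}\label{ex:whitney}
By \cite{Whi35}, there is a continuously differentiable function
$g\colon\R^2\to\R$ whose critical values contain a nondegenerate interval. Put
$\Phi(x):=\{g(x)\}$. The points near which $g$ is constant account for countably
many values only. For each other value $\bar y$ in the interval, there is a
critical point $\bar x\in M(\bar y)$ near which $g$ is not constant. Then
$\mathcal M(\bar x,\bar y)=\{0\}$, while $\mathcal M(x,g(x))$ is a line for
suitable $x$ arbitrarily close to $\bar x$. So AM-regularity fails. By the mean
value theorem, $|g(x)-\bar y|=o(\dist(x,M(\bar y)))$ as $x\to\bar x$, so metric
subregularity fails as well. On the other hand, all closed cones in $\R$ are
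convexly scattered.
\end{example}

\section{Necessity of convex scatteredness}\label{sec:necessity}

In this section, we realize each closed cone which is not convexly scattered on
a set of positive measure. The idea is to create local maxima of a piecewise
affine function using only subgradients near a given convexly perfect cone. Near
such a maximum, the function can be made as steep as we like without changing
the directions of its subgradients. We show that the regions where this is
possible can occupy almost all of the volume, and then we iterate.

\subsection{Piecewise affine models}

Throughout this subsection, $G\subset\R^m$ is convexly perfect, so $m\geq2$. We
fix an open cone $\Omega\subset\R^m\setminus\{0\}$ which contains
$G\setminus\{0\}$ and all of whose components meet $G$. The components are open
cones, and there are finitely many of them since $G\cap\Sp$ is compact.

Piecewise affine functions are understood to be continuous with finitely many
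polyhedral pieces. Such a function has only finitely many different regular
subdifferentials, and each of them is compact. Hence, the set of all its regular
subgradients is compact and equals the set of all its limiting subgradients. We
simply speak of its subgradients. The gradient on an open set where the function
is affine is called a \emph{slope}. A piecewise affine function is
\emph{admissible} if all its subgradients lie in $\Omega$. A regular subgradient
of a finite minimum is a regular subgradient of each active function. Therefore,
finite minima of admissible functions are admissible.

Let $Q:=(0,1)^m$ and $\ell_p(y):=p^\top y$. A \emph{model over} $p\in\Omega$ is
an admissible function $\ell_p+\varphi$ such that $\varphi$ has compact support
in $Q$. Multiplication by $t>0$ turns it into a model over $tp$. If an
admissible function $u$ has slope $p$ on a cube $c+sQ$, we can \emph{insert} the
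model by passing to
\[
 u+s\,\varphi\bigl((\cdot-c)/s\bigr).
\]
On the cube, the new function has the subgradients of the model. It agrees with
$u$ outside a compact subset of the cube. In particular, it is admissible. A
piecewise affine function is locally affine outside a closed null set. So any
bounded open set can be filled, up to arbitrarily small measure, by finitely
many disjoint and arbitrarily small closed cubes on which the function is
affine. We use this without further comment.

The first lemma changes the direction of the slope on most of the volume. The
price is a loss in its length.

\begin{lemma}\label{lem:align}
Let $p$ and $q$ lie in the same component of $\Omega$, and let $\eta>0$. There
is a model $u\geq\ell_q$ over $q$ whose slopes are positive multiples of $p$ on
an open subset of $Q$ of measure larger than $1-\eta$.
\end{lemma}
\begin{proof}
Assume first that $p$ and $q$ lie in an open convex cone
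$\Omega_0\subset\Omega$. Choose $t>0$ so small that $b:=q-tp\in\Omega_0$. Choose
a basis $b_1,\dots,b_m\in\Omega_0$ of $\R^m$, close to $b/m$, with
$b_1+\dots+b_m=b$. For $k\in\N$, put
\[
 \psi(y):=\max\bigl\{0,\,1+\min\{-b^\top y,\,kb_1^\top y,\dots,kb_m^\top y\}\bigr\}.
\]
The support of $\psi$ is a simplex. The slopes $q$, $tp$, and $q+kb_i$ of
$\ell_q+\psi$ lie in the convex set $\Omega_0$, so this function is admissible.
Let $\theta_0,\theta_1,\dots,\theta_m$ be the volume fractions of the simplex
where $\nabla\psi$ equals $-b,kb_1,\dots,kb_m$, respectively. From
$\int\nabla\psi=0$, we get $k\theta_i=\theta_0$ for $i\geq1$, and hence
$\theta_0=k/(k+m)$. By Vitali's covering theorem, finitely many disjoint
homothetic copies of the simplex fill $Q$ up to arbitrarily small measure. For
large $k$, we obtain the desired model by adding the corresponding functions
$s\psi((\cdot-c)/s)$ to $\ell_q$.

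In general, $q$ and $p$ are joined by a finite chain in which consecutive points
lie in a common open convex subcone of $\Omega$. We insert the above models
successively along this chain.
\end{proof}

The next lemma is the place where convex perfectness enters.

\begin{lemma}\label{lem:vertex}
Let $p\in\Omega$ and $q\in\R^m$.
\begin{enumerate}
\item[(a)] There is a model $u$ over $p$ such that $u-\ell_q$ has a strict local
 maximizer in $Q$.
\item[(b)] There is a piecewise affine function which equals $\ell_p$ outside a
 compact subset of $Q$, has all its subgradients in $\Omega\cup\{q\}$, and has
 slope $q$ on a nonempty open subset of $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each fixed $q$, (a) implies (b). Indeed, on a small cube around the
maximizer, replace $u$ by $\min\{u,\ell_q+t\}$, where $t$ is slightly smaller
than the local maximum of $u-\ell_q$. This does not change $u$ near the boundary
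of that cube.

Let $Y\subset\Omega$ be the set of all slopes of all models over $p$. Clearly
$p\in Y$. We claim that $Y$ is a union of components of $\Omega$. Let $a\in Y$,
and let $b\neq a$ satisfy $\B_{\norm{b-a}}(a)\subset\Omega$. Take orthonormal
coordinates whose first axis has direction $b-a$. The function
\[
 y\mapsto\ell_a(y)+\norm{b-a}\max\{0,1-\norm{y}_\infty\}
\]
is admissible and has $b$ among its slopes. After rescaling, it can be inserted
where the slope is $a$. So $b\in Y$. Finitely many such steps lead from $a$ to
any point of its component, and the claim follows. In particular, $P:=\conv Y$
is an open convex cone which meets $G$.

Next, we prove (a) for $q\in P$. There are $q_1,\dots,q_r\in Y$ with
$q\in\intr\conv\{q_1,\dots,q_r\}$. Let $u_i$ be a model over $p$ which has slope
$q_i$ near a point $c_i$. The function
\[
 w(y):=\min_{1\leq i\leq r}\bigl(u_i(y+c_i)-u_i(c_i)\bigr)
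\]
is admissible. Outside a compact set, it equals $\ell_p$ plus a constant. Near
the origin, it equals $\min_i\ell_{q_i}$, so the origin is a strict local
maximizer of $w-\ell_q$. Subtracting the constant and rescaling into $Q$, we
obtain (a).

Now (b) shows that $P\cap\Omega\subset Y$. Suppose that $\bd P$ contains a
nonzero point $g\in G$. The component of $g$ in $\Omega$ is open, so it meets
$P$, and hence $Y$. Thus, it is contained in $Y\subset P$. This is impossible
because $P$ is open and $g\in\bd P$. Since there is no isolating cone for $G$,
we must have $P=\R^m$.
\end{proof}

We can now carry out one step of the construction. It is essential that the
number $\mu$ below does not depend on $A$.

\begin{lemma}\label{lem:step}
Let $\Pi\subset G\cap\Sp$ be a finite set which meets each component of
$\Omega$. Let $L\subset\Sp$ be finite, and let $\eta\in(0,1)$. Then there is
$\mu\in(0,1]$ with the following property. For all $p\in\Pi$ and $A\geq1$, there
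are a piecewise affine function $u$, equal to $\ell_p$ outside a compact subset
of $Q$, and an open set $W\subset Q$ such that
\begin{enumerate}
\item[(a)] all subgradients of $u$ lie in $\Omega\cup L$ and have norm at least
 $\mu$,
\item[(b)] $|W|>1-\eta$, and $u$ is locally affine on $W$ with slopes in
 $\{tp'\mid t\geq A,\ p'\in\Pi\}$,
\item[(c)] each $\lambda\in L$ is the slope of $u$ on a nonempty open subset of
 $Q\setminus W$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{peak} of $u$ at level $\tau$ is a nonempty bounded open set $O$ such
that $O=\{y\in O'\mid u(y)>\tau\}$ for some open set $O'\supset\cl O$. An open
set is \emph{aligned} if $u$ is locally affine on it and its slopes there are
positive multiples of elements of $\Pi$.

For $p\in\Pi$, consider all models over $p$ together with finitely many peaks
whose closures are disjoint and contained in $Q$. Let $\sigma(p)\in[0,1]$ be the
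supremum of the measures of aligned subsets of the union of these peaks. Let
$\sigma$ be the minimum of $\sigma(p)$ over $\Pi$. We show that $\sigma=1$.

Take $p\in\Pi$ with $\sigma(p)=\sigma$. Lemma~\ref{lem:vertex}(a) with $q=0$
yields a model over $p$ which has a peak $O$ with $\cl O\subset Q$. The boundary
of $O$ lies in a level set. It is a null set because all slopes are nonzero.
Insert models from Lemma~\ref{lem:align} into finitely many closed cubes in
$Q\setminus\bd O$, so that $Q$ becomes aligned up to arbitrarily small measure.
These insertions do not decrease the function and do not change it near $\bd O$.
Hence, $O$ is still a peak. Next, fill the aligned part of $Q\setminus\cl O$ by
cubes. Into each of them, insert the appropriate positive multiple of a model
which almost attains $\sigma(p')$, where $p'\in\Pi$ is the direction of the
slope on the cube. The peaks of these models become peaks of the new function,
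and all closures are disjoint. Letting the losses tend to zero, we find
\[
 \sigma=\sigma(p)\geq|O|+(1-|O|)\sigma.
\]
Since $|O|>0$, this gives $\sigma=1$.

Now fix any $p\in\Pi$ and start from $\ell_p$. Insert a model which almost
attains $\sigma(p)=1$ into one closed cube in $Q$ of measure close to one. For
each $\lambda\in L$, insert the function from Lemma~\ref{lem:vertex}(b) with
$q=\lambda$ into a separate small cube in the rest of $Q$. We obtain a function
$u_p$ with subgradients in $\Omega\cup L$ which satisfies (c). Here, $W$ is an
aligned set with $|W|>1-\eta$, covered by finitely many peaks with disjoint
closures inside the large cube. The subgradients of the finitely many functions
$u_p$ form a compact set which does not contain the origin. Let $\mu\in(0,1]$ be
a lower bound for their norms.

Finally, let $A\geq1$ be given, and let $B\geq1$. On each of the chosen peaks
$O$, with level $\tau$, replace $u_p$ by $\tau+B(u_p-\tau)$. Near $\cl O$, the
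resulting piecewise affine function $u$ equals $\Theta\circ u_p$, where
$\Theta(s):=s+(B-1)\max\{0,s-\tau\}$. By the chain rule, its subgradients there
are subgradients of $u_p$, which lie in the cone $\Omega$, multiplied by factors
in $[1,B]$. So (a) and (c) hold for every $B$. The slopes on $W$ are multiplied
by $B$, so (b) holds for large $B$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:construction}
Let $\Lambda\subset\R^m$ be a closed cone which is not convexly scattered, and
let $\eta\in(0,1)$. Then there are a continuous function $v\colon\R^m\to\R$ and
a compact set $E\subset(0,1)^m$ with $|E|\geq1-\eta$ such that $v$ is locally
Lipschitz continuous on $\R^m\setminus E$ and
\[
 \forall y\in E\colon\qquad
 \partial v(y)=\varnothing,\qquad\partial^\infty v(y)=\Lambda.
\]
\end{theorem}
\begin{proof}
Let $G\subset\Lambda$ be convexly perfect. For $j\in\N$, the open cone
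\[
 \Omega_j:=\{\lambda\neq0\mid\dist(\lambda/\norm{\lambda},G\cap\Sp)<1/j\}
\]
is a union of connected cones which meet $G$. So the previous subsection applies
to it. Choose finite sets $\Pi_1\subset\Pi_2\subset\dots\subset G\cap\Sp$ such
that $\Pi_j$ meets each component of $\Omega_j$. Choose finite sets
$L_j\subset\Lambda\cap\Sp$ which are $1/j$-dense in $\Lambda\cap\Sp$, and
numbers $\eta_j\in(0,1)$ with $\prod_j(1-\eta_j)^2\geq1-\eta$. Let $\mu_j$ be
the number from Lemma~\ref{lem:step} for the data $\Omega_j,\Pi_j,L_j,\eta_j$.
Once all $\mu_j$ are fixed, let $u_{j,p}$ and $W_{j,p}$, $p\in\Pi_j$, be given
by that lemma with $A:=(j+1)/\mu_{j+1}$.

We construct piecewise affine functions $v_j$ and open sets $W_j\subset Q$ such
that $v_j$ is locally affine on $W_j$ with slopes in
\begin{equation}\label{eq:slopes}
 \{tp\mid t\geq j/\mu_j,\ p\in\Pi_j\}.
\end{equation}
Start with $W_1:=Q$ and $v_1:=\ell_{p/\mu_1}$ for some $p\in\Pi_1$. Given $v_j$
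and $W_j$, choose finitely many disjoint closed cubes in $W_j$, of diameter at
most $1/j$, whose union $E_j$ satisfies $|E_j|\geq(1-\eta_j)|W_j|$. Into each
cube, insert $t\,u_{j,p}$, where $tp$ is the slope of $v_j$ on the cube. Call
the result $v_{j+1}$. Since $v_j$ has finitely many slopes, we can take the
cubes so small that $\sup|v_{j+1}-v_j|\leq2^{-j}$. Let $W_{j+1}$ be the union of
the rescaled copies of the sets $W_{j,p}$. Since $t\geq1$ and
$\Pi_j\subset\Pi_{j+1}$, property \eqref{eq:slopes} holds for $j+1$. Moreover,
\[
 W_{j+1}\subset\intr E_j,\qquad|W_{j+1}|\geq(1-\eta_j)^2|W_j|.
\]

The functions $v_j$ converge uniformly to a continuous function $v$. The set
$E:=\bigcap_jE_j$ is compact, it has measure at least $1-\eta$, and it lies in
$\intr E_j$ for each $j$. Outside $E_j$, we have $v=v_j$. So $v$ is locally
Lipschitz continuous outside $E$.

By Lemma~\ref{lem:step}(a) and \eqref{eq:slopes}, the subgradients of $v_{j+1}$
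at points of $\intr E_j$ lie in $\Sigma_j(\Lambda)$. These sets decrease with
$j$, so induction gives the same for each $v_i$ with $i>j$. Now
Lemma~\ref{lem:facts}(c) yields
\[
 \forall j\in\N\ \forall y\in\intr E_j\colon\qquad
 \partial v(y)\subset\Sigma_j(\Lambda).
\]
For $y\in E$, this implies $\partial v(y)=\varnothing$ and
$\partial^\infty v(y)\subset\Lambda$.

It remains to prove the opposite inclusion. Fix $y\in E$ and
$\lambda\in\Lambda\cap\Sp$, and choose $\lambda_j\in L_j$ with
$\lambda_j\to\lambda$. By Lemma~\ref{lem:step}(c), the cube of $E_j$ which
contains $y$ has a nonempty open subset, disjoint from $W_{j+1}$, on which
$v=v_{j+1}$ has a slope $t_j\lambda_j$ with $t_j\geq j$. These cubes shrink to
$y$. Hence $\lambda\in\partial^\infty v(y)$.
\end{proof}

If $\partial v(y)=\varnothing$, then $v$ is not calm from below at $y$ by the
sum rule, and $\Gamma_v(y)=\partial^\infty v(y)$. Thus,
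Theorems~\ref{thm:function} and~\ref{thm:construction} give the description of
singular subdifferentials announced in the introduction. For optimization
problems, we arrive at the following equivalence.

\begin{theorem}\label{thm:characterization}
For a closed cone $\Lambda\subset\R^m$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The cone $\Lambda$ is convexly scattered.
\item[(b)] For all $n$, $f$, and $\Phi$ which satisfy the standing assumptions,
 and for almost every $y$, each local minimizer $x$ of \eqref{eq:P} with
 $\Lambda^\infty(x,y)\subset\Lambda$ is M-stationary.
\item[(c)] For all $n$, $f$, and $\Phi$ which satisfy the standing assumptions,
 and for almost every $y$, each local minimizer $x$ of \eqref{eq:P} with
 $\ker D^*\Phi(x,y)=\Lambda$ is M-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:generic} shows that (a) implies (b), and
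Lemma~\ref{lem:asymptotic} shows that (b) implies (c). Suppose that (a) fails.
Let $v$ and $E$ be given by Theorem~\ref{thm:construction} for the cone
$-\Lambda$, and put
\begin{equation}\label{eq:counter}
 n:=1,\qquad f(x):=x,\qquad\Phi(x):=\{y\in\R^m\mid v(y)\leq x\}.
\end{equation}
The graph of $\Phi$ is closed, and $x=v(y)$ is the only local minimizer of
\eqref{eq:P}. The relation $x^*\in D^*\Phi(x,y)(\lambda)$ is equivalent to
$(-\lambda,x^*)\in\mathcal N_{\epi v}(y,x)$. So the minimizer is M-stationary if
and only if $\partial v(y)\neq\varnothing$, and
$\ker D^*\Phi(v(y),y)=-\partial^\infty v(y)$. Therefore, (c) fails for all
$y\in E$.
\end{proof}

Consider any class of closed cones such that, for all data and almost all $y$,
membership of $\ker D^*\Phi(x,y)$ in this class ensures M-stationarity of a
local minimizer $x$. By Theorem~\ref{thm:characterization}, all its members are
convexly scattered. By Theorem~\ref{thm:generic}, the class of all convexly
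scattered cones has the required property. In this sense, convex scatteredness
is the weakest generic constraint qualification which can be expressed through
abnormal multipliers.

\begin{remark}\label{rem:every}
If ``almost every'' is replaced by ``every'' in (b), only $\Lambda=\{0\}$
remains. Indeed, for $\lambda\neq0$, use \eqref{eq:counter} with
$v(y):=-\sqrt[3]{\lambda^\top y}$. The minimizer for $y=0$ is not M-stationary,
and its abnormal multipliers form the ray $\R_+\lambda$.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Mathematical programs with geometric constraints}

Let $g\colon\R^n\to\R^m$ be locally Lipschitz continuous, and let $K\subset\R^m$
and $C\subset\R^n$ be closed. We consider the minimization of $f$ subject to
\begin{equation}\label{eq:geometric}
 g(x)-y\in K,\qquad x\in C.
\end{equation}
The abstract constraint $x\in C$ is not perturbed. The usual constraint
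qualification NNAMCQ demands that the closed cone
\[
 \Lambda_0(x,y):=\{\lambda\in\mathcal N_K(g(x)-y)\mid
 0\in\partial(\lambda^\top g)(x)+\mathcal N_C(x)\}
\]
is trivial. Generically, much less is needed.

\begin{corollary}
For almost every $y\in\R^m$, the following holds. If $x$ is a local minimizer of
$f$ subject to \eqref{eq:geometric} and $\Lambda_0(x,y)$ is convexly scattered,
then there is $\lambda\in\mathcal N_K(g(x)-y)$ with
\[
 0\in\partial f(x)+\partial(\lambda^\top g)(x)+\mathcal N_C(x).
\]
\end{corollary}
\begin{proof}
Let $\gph\Phi$ be the pre-image of $C\times K$ under $(x,y)\mapsto(x,g(x)-y)$.
The coderivative of this Lipschitz mapping has a trivial kernel. By the chain
rule, $D^*\Phi(x,y)(\lambda)$ is empty unless $\lambda\in\mathcal N_K(g(x)-y)$,
and it is contained in $\partial(\lambda^\top g)(x)+\mathcal N_C(x)$. So
$\ker D^*\Phi(x,y)\subset\Lambda_0(x,y)$, and Theorem~\ref{thm:generic} applies.
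\end{proof}

If $g$ is continuously differentiable and $K$ and $C$ are finite unions of
convex polyhedra, then $\Lambda_0(x,y)$ is a finite union of convex polyhedral
cones. In this disjunctive setting, the assumption can be checked by the finite
test from Remark~\ref{rem:finite}.

\subsection{Variational calculus along feasible points}

In \cite[Section~3.2]{Meh20}, the pre-image rule
$\mathcal N_{M(\bar y)}(\bar x)\subset\mathcal M(\bar x,\bar y)$ is derived from
outer semicontinuity of $\mathcal M$ in both variables. In general, one cannot
keep the right-hand side fixed there. For $\Phi(x):=[x^2,\infty)$ and
$\bar y:=0$, the mapping $\mathcal M(\cdot,\bar y)$ is outer semicontinuous, but
the rule fails. Under convex scatteredness, such right-hand sides are
negligible. Note that the null set below depends on $\Phi$ only.

\begin{theorem}\label{thm:preimage}
There is a null set $N\subset\R^m$ such that
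\begin{equation}\label{eq:preimage}
 \mathcal N_{M(\bar y)}(\bar x)\subset
 \limsup_{x\to\bar x,\ x\in M(\bar y)}\mathcal M(x,\bar y)
\end{equation}
holds whenever $\bar y\notin N$, $\bar x\in M(\bar y)$, and
$\ker D^*\Phi(\bar x,\bar y)$ is convexly scattered. Conversely, let
$\Lambda\subset\R^m$ be a closed cone which is not convexly scattered. Then
there is a mapping $\Phi$ with a closed graph such that, for all $\bar y$ in a
set of positive measure, \eqref{eq:preimage} fails at a point $\bar x$ with
$\ker D^*\Phi(\bar x,\bar y)=\Lambda$.
\end{theorem}
\begin{proof}
Let $N$ be the union of the null sets from Theorem~\ref{thm:generic} for the
objective functions $\frac12\norm{\cdot-c}^2$, $c\in\mathbb Q^n$. Fix
$(\bar x,\bar y)$ as in the statement. By Lemma~\ref{lem:compact}, there is an
open neighborhood $V$ of $\bar x$ such that $\ker D^*\Phi(x,\bar y)$ is convexly
scattered for all $x\in V\cap M(\bar y)$.

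Let $\xi$ be a proximal normal to $M(\bar y)$ at a point $x\in V\cap M(\bar y)$.
For some $t>0$, $x$ is the unique projection of $x+t\xi$ onto $M(\bar y)$.
Choose $c_k\in\mathbb Q^n$ with $c_k\to x+t\xi$, and let $x_k$ be a projection
of $c_k$ onto $M(\bar y)$. Then $x_k\to x$. For large $k$,
Theorem~\ref{thm:generic} gives $(c_k-x_k)/t\in\mathcal M(x_k,\bar y)$, and
these vectors converge to $\xi$. Each limiting normal at $\bar x$ is a limit of
proximal normals at nearby points, see \cite[Exercise~6.18]{RW98}. A diagonal
argument yields \eqref{eq:preimage}.

For the converse, take $\Phi$ and $E$ from the proof of
Theorem~\ref{thm:characterization}. For $\bar y\in E$ and $\bar x:=v(\bar y)$,
we have $\mathcal N_{M(\bar y)}(\bar x)=\R_-$. However,
$\mathcal M(x,\bar y)=\{0\}$ for all $x\in M(\bar y)$. For $x=\bar x$, this
follows from $\partial v(\bar y)=\varnothing$, and for $x>\bar x$, the point
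$(x,\bar y)$ is interior to $\gph\Phi$.
\end{proof}

Suppose that \eqref{eq:preimage} holds. If $\bar x$ is a local minimizer of any
continuously differentiable function over $M(\bar y)$, then it admits an
AM-sequence with $y_k=\bar y$, i.e., one which consists of feasible points.
Furthermore, the exact pre-image rule follows as soon as
$\mathcal M(\cdot,\bar y)$ is outer semicontinuous at $\bar x$. For
intersections, we obtain a rule in which both normals are taken at the same
point, in contrast to the condition in \cite[Section~5.3]{Meh20}.

\begin{corollary}
Let $C,K\subset\R^n$ be closed. For almost every $y\in\R^n$, the following
holds. If $\bar x\in C\cap(K+y)$ and
$\mathcal N_{K+y}(\bar x)\cap(-\mathcal N_C(\bar x))$ is convexly scattered,
then
\[
 \mathcal N_{C\cap(K+y)}(\bar x)\subset
 \limsup_{x\to\bar x,\ x\in C\cap(K+y)}
 \bigl(\mathcal N_C(x)+\mathcal N_{K+y}(x)\bigr).
\]
\end{corollary}
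\begin{proof}
Let $\gph\Phi:=\{(x,y)\mid x\in C,\ x-y\in K\}$, so that $M(y)=C\cap(K+y)$. A
linear change of coordinates shows that $D^*\Phi(x,y)(\lambda)$ equals
$\lambda+\mathcal N_C(x)$ for $\lambda\in\mathcal N_K(x-y)$ and is empty
otherwise. Now apply Theorem~\ref{thm:preimage}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For finite-dimensional programs with a locally Lipschitz objective function and
a closed-graph constraint, we have identified the cones of abnormal multipliers
which are compatible with a failure of M-stationarity on a set of right-hand
sides of positive measure. They are exactly the closed cones which are not
convexly scattered. Convex scatteredness of $\ker D^*\Phi$ is a pointbased
condition which is stable under small changes of the point. It also
characterizes generic validity of the pre-image rule along feasible points.

Two restrictions should be kept in mind. The multiplier rule concerns local
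minimizers and almost all right-hand sides, so it makes no claim about a
prescribed right-hand side or about other asymptotically stationary points.
Moreover, necessity refers to the class of all mappings with a closed graph. For
sufficiently smooth or definable data, theorems of Sard type make any condition
superfluous. Our construction yields failure on subsets of the unit cube with
measure arbitrarily close to one. We have not determined which cones allow
failure on a set of full measure.

\end{document}
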